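# Minimal Penalties for Identifying the Order of a Concept

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how large a complexity penalty must be for structural risk minimization to settle on the first class that attains the Bayes risk. Without label noise, arbitrarily small penalties suffice. If labels are flipped with probability at most $\eta<1/2$, we show that the number of training errors a VC class can save over the Bayes decision grows, in the worst case, in exactly one of three ways: as $0$, as $\theta^{-1}\log\log n$, or as $\rho\theta^{-1}\log n$. Here $\theta=\log((1-\eta)/\eta)$ and $\rho$ is a combinatorial exponent. For linear classifiers in the first $j$ features the critical penalty is $\lfloor j^2/4\rfloor\log n/(\theta n)$, which is quadratic in the VC dimension. With arbitrary noise it is $j\sqrt{2\log\log n/n}$.**

***Index Terms*—Pattern recognition, structural risk minimization, order estimation, minimal penalties.**

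## I. Introduction

Consider a random pair $(X,Y)$, where the observation $X$ has distribution $\mu$ on a Polish space $\mathcal X$ and the label $Y$ is $0$ or $1$. A decision $\phi:\mathcal X\to\{0,1\}$ has error probability

$$L(\phi)=\mathbf P\{\phi(X)\ne Y\}.$$

The smallest possible value $L^*$ is attained by a Bayes decision $g^*$. From independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of the pair we form the empirical error

$$\hat L_n(\phi)=\frac1n\sum_{i=1}^n I_{\{\phi(X_i)\ne Y_i\}}.$$

Let $\mathcal C^{(1)}\subset\mathcal C^{(2)}\subset\cdots$ be classes of decisions with finite VC dimensions $V_1,V_2,\ldots$, and let $\hat L_{n,j}$ be the minimum of $\hat L_n$ over $\mathcal C^{(j)}$. *Structural risk minimization* [22] attaches a nonrandom penalty $r(j,n)$ to the $j$th class and selects the smallest index $\hat K_n$ that minimizes

$$\hat L_{n,j}+r(j,n).$$

(We put $\hat K_n=\infty$ if there is no minimizer.) Its output $\phi_n^*$ minimizes the empirical error in the selected class.

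The *order* of the distribution is

$$K=\min\Big\{k:\inf_{\phi\in\mathcal C^{(k)}}L(\phi)=L^*\Big\},$$

and we consider only distributions of finite order. A penalty *identifies the order* if, with probability one, $\hat K_n=K$ for all large $n$.

Lugosi and Zeger [16] proved two results for the case in which one of the classes contains $g^*$. With a penalty of size about $\sqrt{(V_j\log n+j)/n}$, the method predicts nearly as well as if that class were known. If in addition $L^*=0$, then any penalty whose increments

$$\Delta(j,n)=r(j,n)-r(j-1,n)$$

are positive and tend to zero gives $\mathbf EL(\phi_n^*)=O(\log n/n)$. The reason is that every such penalty identifies the order.

With noise, even the first penalty need not identify it. If $\mathcal C^{(1)}=\{0\}$, $\mathcal C^{(2)}=\{0,1\}$, and $Y$ is a fair coin, then an increment of size $O(n^{-1/2})$ is exceeded by $\hat L_{n,1}-\hat L_{n,2}$ with probability bounded away from zero. This raises the question of the present paper. *How much of the noiseless freedom in choosing the penalty survives label noise, and what is the smallest penalty that still identifies the order?*

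For likelihood methods the corresponding question has a long history; see Schwarz [21], Hannan and Quinn [13], Csiszár and Shields [7], and Gassiat and van Handel [12]. In regular models, a penalty proportional to the dimension times $\log\log n/n$ is enough. In classification, penalties have mainly been designed for prediction (Lugosi and Wegkamp [15], Massart [17]). Under bounded noise, the bounds of Massart and Nédélec [18] lead to penalties of size $V_j\log n/n$, and Zhivotovskiy and Hanneke [24] refined the logarithm through local entropy. These results hold up to constant factors and concern the risk. Arlot's survey [2] of minimal penalties for prediction, a notion due to Birgé and Massart [3], lists the 0–1 loss as a setting without theoretical results. We know of no earlier determination of the critical penalty for identification with this loss.

Fix $0<\eta<1/2$. We say that the *noise is at most $\eta$* if $\mathbf P\{Y\ne g^*(X)\mid X\}\le\eta$ almost surely, and that it is *exactly $\eta$* if equality holds. Put

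$$\theta=\log\frac{1-\eta}{\eta},\qquad \gamma=1-2\eta .$$

We show (Theorem 1 and Corollary 1) that the increment needed to protect a Bayes decision against a VC class containing it is always one of

$$0,\qquad \frac{\log\log n}{\theta n},\qquad \frac{\rho\log n}{\theta n},$$

with these exact constants. The exponent $\rho$ counts only the labelings that differ from $g^*$ at a few points. The same count yields an identifying penalty for every nested sequence, with no prior bound on $K$ (Theorem 2).

For linear classifiers in the first $j$ features, we find that the critical penalty is

$$r(j,n)=\Big\lfloor\frac{j^2}{4}\Big\rfloor\frac{\log n}{\theta n}\tag{1}$$

(Theorem 3). In particular, the customary penalty $cV_j\log n/n$ fails to identify the order, however large the constant $c$ is. When the noise is unrestricted, (1) is replaced by $j\sqrt{2\log\log n/n}$ (Theorem 4).

All logarithms are natural. Every class is assumed to have a jointly Borel parametrization by a Polish space, so that the quantities below are universally measurable. We use three standard facts about a family of sets with VC dimension $V<\infty$ [4], [10].

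- Empirical frequencies converge to probabilities uniformly over the family, almost surely.
- The family is totally bounded in $L_1(\mu)$.
- For fixed points $x_i$ and independent centered variables $\zeta_i$ with $|\zeta_i|\le2$, there is a universal constant $c_0$ such that

$$\mathbf E\max_A\sum_{i=1}^n\zeta_iI_{\{x_i\in A\}}\le c_0\sqrt{nV}.\tag{2}$$

## II. Overfitting Under Bounded Noise

Let $\mathcal C$ have VC dimension $V<\infty$, and let $g$ be the decision that will play the role of $g^*$. The family of *disagreement sets*

$$\mathcal A=\big\{\{x:\phi(x)\ne g(x)\}:\phi\in\mathcal C\big\}$$

also has VC dimension $V$. Put $\xi_i=1$ if $Y_i\ne g(X_i)$ and $\xi_i=-1$ otherwise. For a set $A$ and a family $\mathcal B$, define

$$W_n(A)=\sum_{i=1}^n\xi_iI_{\{X_i\in A\}},\qquad G_n(\mathcal B)=\max_{B\in\mathcal B}W_n(B).$$

The number of training errors that the class saves over $g$ is then

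$$G_n(\mathcal A)=n\Big(\hat L_n(g)-\min_{\phi\in\mathcal C}\hat L_n(\phi)\Big).$$

Under bounded noise the signs $\xi_i$ have negative drift, so only sets that contain few sample points matter. Call $B\cap Z$ the *trace* of $B$ on $Z$, and call a trace *small* if it has at most $V$ points. For $\mathcal B\subset\mathcal A$ and $T\subset\mathcal X$, let

$$s(\mathcal B,T,m)=\max_{Z\subset T,\ |Z|\le m}\big|\{B\cap Z:\ B\in\mathcal B,\ |B\cap Z|\le V\}\big|.$$

Counts of this kind are known in computational geometry as shallow cell complexities [5], [6].

Now let $g\in\mathcal C$. For a finite set $F$, write $\mathcal A_F=\{A\in\mathcal A:A\cap F=\emptyset\}$. Exactly one of the following cases occurs.

- We call $g$ *isolated* if every countable $T$ has a finite subset $F$ such that no member of $\mathcal A_F$ meets $T$.
- We call $g$ *tame* if it is not isolated, but every countable $T$ has a finite subset $F$ for which $s(\mathcal A_F,T,m)$ is bounded in $m$.
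- Otherwise we call $g$ *wild*.

Finally, define

$$\rho=\sup_{T\text{ countable}}\ \inf_{F\subset T\text{ finite}}\ \limsup_{m\to\infty}\frac{\log s(\mathcal A_F,T,m)}{\log m}.$$

**Theorem 1:** Let $\mathcal C$ have finite VC dimension $V$, and let $g\in\mathcal C$. Let $\mathcal P$ be the set of distributions with Bayes decision $g$ and noise at most $\eta$.

a) If $g$ is isolated, then for every distribution in $\mathcal P$, almost surely $G_n(\mathcal A)=0$ for all large $n$.

b) If $g$ is tame, then for every distribution in $\mathcal P$,

$$\limsup_{n\to\infty}\frac{\theta G_n(\mathcal A)}{\log\log n}\le1\quad\text{almost surely},$$

and equality holds for some distribution in $\mathcal P$.

c) If $g$ is wild, then $1\le\rho\le V$, and for every distribution in $\mathcal P$,

$$\limsup_{n\to\infty}\frac{\theta G_n(\mathcal A)}{\log n}\le\rho\quad\text{almost surely}.$$

For each $\rho'<\rho$, some distribution in $\mathcal P$ makes this upper limit almost surely at least $\rho'$.

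For example, every member of a finite class is isolated, and every threshold on the real line is tame in the class of thresholds. The decision $g=0$ is wild in the class of intervals, with $\rho=1$, although the shatter coefficient is quadratic. Among the decisions on the line that equal $1$ at no more than $V$ points, it is wild with $\rho=V$. Note that the constant in b) does not depend on the class.

*Remark:* The division into three cases corresponds to one found by Hanneke and Xu [14], who express it through eluder and star-eluder sequences. They show that it separates the rates $e^{-n}$, $1/n$, and $\log n/n$, up to constants, for the expected error of empirical risk minimization without noise. Theorem 1 concerns a quantity that vanishes in their setting, and it gives the almost sure constants. For intervals, a nonatomic $\mu$, and noise exactly $\eta$, the variable $G_n(\mathcal A)$ is a maximal segmental sum. Its size $\theta^{-1}\log n$ is classical (see Dembo and Karlin [8]).

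With only the two classes $\{g\}\subset\mathcal C$, the larger one is selected exactly when $G_n(\mathcal A)>n\Delta(2,n)$. If $K=2$, then $G_n(\mathcal A)/n$ has a positive limit. If $K=1$, then Theorem 1 applies. This gives the following.

**Corollary 1:** Consider the two classes $\{g\}\subset\mathcal C$, and let $\Delta_n=\Delta(2,n)$ be positive and tend to zero. Call the penalty *successful* if it identifies the order whenever the noise is at most $\eta$.

a) If $g$ is isolated, the penalty is always successful.

b) If $g$ is tame, the penalty is successful when $\liminf\theta n\Delta_n/\log\log n>1$, and is not when $\limsup\theta n\Delta_n/\log\log n<1$.

c) If $g$ is wild, the penalty is successful when $\liminf\theta n\Delta_n/\log n>\rho$, and is not when $\limsup\theta n\Delta_n/\log n<\rho$.

In this problem, then, the noiseless freedom survives precisely at isolated decisions.

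For infinitely many classes we need a bound that is uniform in $j$. Let $s(\mathcal C,n)$ be the maximum of $s(\mathcal A,\mathcal X,n)$ over all choices of $g\in\mathcal C$. It is at most $(n+1)^V$, and it may be bounded even if $\mathcal C$ is infinite.

**Theorem 2:** For every $\epsilon>0$ there is a constant $c=c(\epsilon,\eta)$ with the following property. Let $\mathcal C^{(1)}\subset\mathcal C^{(2)}\subset\cdots$ have finite VC dimensions. Suppose that $\Delta(j,n)\to0$ for each $j\ge2$, and that

$$\theta n\Delta(j,n)\ge(1+\epsilon)\big(\log s(\mathcal C^{(j)},n)+\log\log n\big)+c(V_j+\log j)$$

for all $j\ge2$ and $n\ge3$. Then the penalty identifies the order whenever the noise is at most $\eta$.

*Remark:* Here each increment pays for all the overfitting of $\mathcal C^{(j)}$. For an arbitrary sequence we claim only sufficiency, since $\mathcal C^{(j-1)}$ may overfit too and cancel part of the gain. Section IV shows that for linear classifiers there is no such cancellation in the worst case.

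## III. Proofs of Theorems 1 and 2

We begin with the upper bounds. The first lemma combines the random sampling argument of Clarkson and Shor [6] with Pajor's lemma [19], which says that a finite family of sets shatters at least as many sets as it has members.

**Lemma 1:** Let $\mathcal H$ be a family of subsets of a finite set $Z$, with VC dimension at most $V$. Suppose that it has at most $s$ small traces on every subset of $Z$. Then for $0<\beta<1$,

$$\sum_{H\in\mathcal H}\beta^{|H|}\le(1-\beta)^{-V}s.$$

*Proof:* For $J\subset Z$, put $w(J)=\max\{\beta^{|H|}:J\subset H\in\mathcal H\}$, with $w(J)=0$ if there is no such $H$. A set $J$ shattered by $\{H:\beta^{|H|}>t\}$ satisfies $|J|\le V$ and $w(J)>t$. Applying Pajor's lemma and integrating over $t>0$, we get

$$\sum_{H\in\mathcal H}\beta^{|H|}\le\sum_{|J|\le V}w(J).$$

Form $R\subset Z$ by keeping each point independently with probability $1-\beta$. If $|J|\le V$ and $H$ attains $w(J)$, then

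$$\mathbf P\{H\cap R=J\}=(1-\beta)^{|J|}\beta^{|H|-|J|}\ge(1-\beta)^Vw(J).$$

Hence $(1-\beta)^V\sum_{|J|\le V}w(J)$ is at most the expected number of small traces on $R$, which is at most $s$. □

**Lemma 2:** Let $g$ be the Bayes decision, and let the noise be at most $\eta$. For each $j$ in a set of positive integers, let $\mathcal B_j$ be a nonempty family with VC dimension at most $V_j$. Suppose that, almost surely, $\mathcal B_j$ has at most $s_j(n)$ traces of size at most $V_j$ on every subset of $\{X_1,\ldots,X_n\}$, where $s_j$ is nonrandom and nondecreasing. Then for every $\epsilon>0$, almost surely, for all large $n$ and all $j$ simultaneously,

$$\theta G_n(\mathcal B_j)\le(1+\epsilon)\big(\log s_j(n)+\log\log n\big)+c(V_j+\log j),$$

where $c$ depends only on $\epsilon$ and $\eta$.

*Proof:* Write $G_n=G_n(\mathcal B_j)$. The average $W_{n+1}(B)/(n+1)$ is the mean of the $n+1$ averages obtained by leaving out one pair. Taking maxima gives

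$$\frac{G_{n+1}}{n+1}\le\mathbf E\Big\{\frac{G_n}{n}\,\Big|\,\mathcal F_{n+1}\Big\},$$

where $\mathcal F_n$ consists of the events invariant under permutations of the first $n$ pairs. Thus $G_n/n$ is a reversed submartingale, a standard observation [20]. By Doob's inequality, for $\lambda>0$,

$$\mathbf P\{G_n/n\ge t/N\text{ for some }n\ge N\}\le e^{-\lambda t}\,\mathbf Ee^{\lambda G_N}.\tag{3}$$

This step uses no assumption on the noise.

Choose $a>1$ with $a^3\le1+\epsilon$, and put $\lambda=\theta/a$ and $\beta=\eta e^\lambda+(1-\eta)e^{-\lambda}$. The last expression is strictly convex in $\lambda$ and equals $1$ at $0$ and at $\theta$, so $\beta<1$.

Given the observations, the $\xi_i$ are independent, and $e^{\lambda\xi_i}$ has conditional mean at most $\beta$. The sum $W_N(B)$ depends only on the trace $H$ of $B$ on $\{X_1,\ldots,X_N\}$, and it has at least $|H|$ nonzero terms. Bounding the maximum by a sum over traces and using Lemma 1,

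$$\mathbf Ee^{\lambda G_N}\le\mathbf E\sum_H\beta^{|H|}\le(1-\beta)^{-V_j}s_j(N).$$

Apply (3) with $N=\lceil a^\ell\rceil\ge3$ and

$$\lambda t=\log s_j(N)+a\log\log N+V_j\log\frac1{1-\beta}+2\log j.$$

The resulting probability is at most $j^{-2}(\ell\log a)^{-a}$, which is summable over $(j,\ell)$. So, almost surely, none of these events occurs once $\ell$ is large. If $a^\ell\le n<a^{\ell+1}$, then $N\le n\le aN$, and therefore $\theta G_n\le a\theta t=a^2\lambda t$. This is the required bound. □

The next lemma passes from finite sets $F$ to neighborhoods in $L_1(\mu)$. Put $\mathcal A^\delta=\{A\in\mathcal A:\mu(A)\le\delta\}$ and $T_\infty=\{X_1,X_2,\ldots\}$.

**Lemma 3:** Let $\alpha\ge0$. Suppose that every countable $T$ has a finite subset $F$ with $s(\mathcal A_F,T,m)=O(m^\alpha)$. Then for every $\mu$ there are constants $\delta>0$ and $C$ such that, almost surely,

$$s(\mathcal A^\delta,T_\infty,m)\le Cm^\alpha\quad\text{for all }m\ge1.$$

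If $g$ is isolated, then for some $\delta>0$, almost surely no member of $\mathcal A^\delta$ meets $T_\infty$.

*Proof:* Let $E_k$ be the event that $F=\{X_1,\ldots,X_k\}$ has the assumed property for $T=T_\infty$. These events increase to the whole space. Fix $k$ with $\mathbf P\{E_k\}>1/2$, and put $\delta=1/(4k)$.

For $b\ge0$, call the block $F_b=\{X_{bk+1},\ldots,X_{bk+k}\}$ *good* if the shifted sequence $X_{bk+1},X_{bk+2},\ldots$ lies in $E_k$. By the ergodic theorem, more than half of the first $M$ blocks are good for all large $M$. By uniform convergence, for all large $M$ every $A\in\mathcal A^\delta$ contains $X_i$ for at most $M/2$ indices $i\le Mk$. Hence, almost surely, there is an $M$ such that

$$\mathcal A^\delta\subset\bigcup_{b<M,\ F_b\text{ good}}\mathcal A_{F_b}.$$

Restoring the first $bk$ observations multiplies the number of small traces by at most $2^{bk}$. It follows that $\sup_ms(\mathcal A^\delta,T_\infty,m)/m^\alpha$ is almost surely finite. This variable is invariant under permutations of the observations, so it is almost surely constant by the Hewitt–Savage law.

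If $g$ is isolated, define $E_k$ by the property in the definition of isolation. The same argument shows that only finitely many $X_i$ fall in the union of the members of $\mathcal A^\delta$. That union therefore has measure zero. □

*Upper bounds in Theorem 1:* If $\mu(A)>\delta$, then $\mathbf EW_n(A)\le-\gamma\delta n$. By uniform convergence, almost surely, for all large $n$,

$$W_n(A)<0\quad\text{for all }A\in\mathcal A\text{ with }\mu(A)>\delta.\tag{4}$$

Since $\emptyset\in\mathcal A^\delta$, we have $G_n(\mathcal A)=G_n(\mathcal A^\delta)$ for all large $n$. Part a) now follows from Lemma 3. For b) and c), apply Lemma 2 to the single family $\mathcal A^\delta$ supplied by Lemma 3. Take $\alpha=0$ in b) and any $\alpha>\rho$ in c), and let $\epsilon\to0$.

Clearly $\rho\le V$. If $g$ is wild, there is a countable $T$ such that $s(\mathcal A_F,T,m)$ is unbounded for every finite $F\subset T$. By the sunflower lemma [11], a sufficiently large family of sets of size at most $V$ contains $m+1$ sets whose pairwise intersections all equal a common core. At least $m$ of these have a point outside the core. Choose one such point from each. On the resulting $m$ points every singleton is a trace, so $s(\mathcal A_F,T,m)\ge m$. Thus $\rho\ge1$.

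*Lower bound in Theorem 1b):* Let $W$ be a sum of $N$ independent variables that equal $1,-1,0$ with probabilities $p\eta$, $p(1-\eta)$, $1-p$, and let $\nu=Np$. Reversing all signs shows that $\mathbf P\{W=w\}=e^{-\theta w}\mathbf P\{W=-w\}$. By Chebyshev's inequality, $\mathbf P\{|W+\gamma\nu|\le2\sqrt\nu\}\ge3/4$. Together these give

$$\mathbf P\{W\ge\gamma\nu-2\sqrt\nu\}\ge\tfrac34e^{-\theta(\gamma\nu+2\sqrt\nu)}.\tag{5}$$

Since $g$ is not isolated, we can successively choose points $z_k$ and sets $A_k\in\mathcal A$ such that $A_k$ contains $z_k$ but none of $z_1,\ldots,z_{k-1}$. Give $z_k$ mass $p_k$ proportional to $(k!)^{-3}$, and let the noise be exactly $\eta$.

Fix $0<u<1$ and put $n_k=\lceil u\log k/(\gamma\theta p_k)\rceil$. The probability that one of the first $n_k$ observations lies in $\{z_{k+1},z_{k+2},\ldots\}$ is $O(k^{-3}\log k)$. Therefore, almost surely, for all large $k$, the sum $W_{n_k}(A_k)$ equals

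$$W_k'=\sum_{n_{k-1}<i\le n_k}\xi_iI_{\{X_i=z_k\}}.$$

The $W_k'$ are independent, and (5) applies to them with $\nu\sim u\log k/(\gamma\theta)$. Thus $\theta W_k'\ge(u-o(1))\log k$ with probability at least $k^{-u-o(1)}$. By the second Borel–Cantelli lemma this happens infinitely often. As $\log\log n_k\sim\log k$, the upper limit in b) is at least $u$. The distribution does not depend on $u$, so b) is proved.

For c) we must show that a large family of small traces overfits by as much as the union bound permits, however its members overlap. We do this by tuning the masses to the branching numbers of a tree. The level-by-level search below is familiar from Derrida's generalized random energy model [9].

**Lemma 4:** Fix $V$ and $0<\rho'<\rho''$. Let $|Z|\le n/\log^2n$, and let $\mathcal H$ be a family of at least $n^{\rho''}$ subsets of $Z$, each of size at most $V$. One can assign masses to the points of $Z$, with total at most $1/(\gamma\theta\log n)$, such that under any distribution having these masses and noise exactly $\eta$,

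$$\mathbf P\Big\{\theta\max_{H\in\mathcal H}W_n(H)\ge\rho'\log n\Big\}\ge1-o(1).$$

The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $Z$ and $\mathcal H$.

*Proof:* A constant fraction of the members of $\mathcal H$ have a common size $v\in\{1,\ldots,V\}$. Under a random partition of $Z$ into parts $Z_1,\ldots,Z_v$, such a member has one point in each part with probability $v!/v^v$. Fix a partition for which at least $c'n^{\rho''}$ members have this property, where $c'>0$ depends only on $V$. Regard these members as sequences in $Z_1\times\cdots\times Z_v$.

Let $a_d$ be the number of prefixes of length $v-1$ that have at least $d$ extensions. The number of sequences is

$$\sum_{d\le n}a_d\le(1+\log n)\max_d\,d\,a_d.$$

Choose a maximizing value $d_v$. Keep the corresponding $a_{d_v}$ prefixes, and exactly $d_v$ extensions of each. Repeat this operation on the retained prefixes, and continue to the root. We obtain a tree in which every node at depth $i-1$ has $d_i$ children, labeled by distinct points of $Z_i$. Every path from the root to a leaf is a member of $\mathcal H$, and

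$$d_1\cdots d_v\ge c'n^{\rho''}(1+\log n)^{-v}.\tag{6}$$

Put $\kappa=(\rho''-\rho')/(2V)$. Give each point of $Z_i$ the mass $\nu_i/n$, where

$$\nu_i=\frac{\max\{\log d_i-\kappa\log n,\ 0\}}{\gamma\theta}.$$

Since $d_i\le n$, the total mass is as claimed.

Call $z\in Z_i$ *typical* if its number of occurrences in the sample is within $(\log n)^{2/3}$ of $\nu_i$. By Chebyshev's inequality, each point is typical with probability $1-o(1)$. Working upward from the leaves, call a node *good* if its label, when it has one, is typical, and if at least half of its children are good. By Markov's inequality, the probability that more than half of the children are bad is at most twice the largest probability that a given child is bad. The depth is bounded, so the root is good with probability $1-o(1)$.

Condition on observations for which the root is good. The sums $W_n(\{z\})$ are then independent. Starting at the root, move at each step to the good child with the largest sum. The parts are disjoint, so the sums inspected at step $i$ are independent of the earlier steps. We claim that, with probability $1-o(1)$, the point $z$ chosen at step $i$ satisfies

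$$\theta W_n(\{z\})\ge\log d_i-\kappa\log n-o(\log n).\tag{7}$$

If $\nu_i=0$, the left side is zero and (7) holds. Otherwise, by (5) with $p=1$, each of the at least $d_i/2$ good children satisfies (7) with probability at least $n^{\kappa-o(1)}/d_i$. All of them fail with probability at most $\exp(-n^{\kappa-o(1)})$, which proves the claim.

Summing (7) over $i$ and using (6), the path $H$ so obtained satisfies $\theta W_n(H)\ge(\rho''-V\kappa-o(1))\log n$. This exceeds $\rho'\log n$ for large $n$. □

Next we combine infinitely many sample sizes in one distribution.

**Lemma 5:** Let $0<\rho'<\rho''$, let $U\subset T$ be finite and nonempty, and let $\mathcal N$ be a set of positive integers. Suppose that for every finite $F\subset T$,

$$s(\mathcal A_F,T,\lfloor n/\log^2n\rfloor)\ge n^{\rho''}\quad\text{for infinitely many }n\in\mathcal N.$$

Then there are a discrete distribution on $T$ giving positive mass to each point of $U$, and nonrandom $n_1<n_2<\cdots$ in $\mathcal N$, with the following property. If the Bayes decision is $g$ and the noise is exactly $\eta$, then almost surely

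$$\theta G_{n_k}(\mathcal A)\ge\rho'\log n_k\quad\text{for all large }k.$$

*Proof:* Put $F_1=U$ and $n_0=1$. Given $F_k$ and $n_{k-1}$, choose $n_k\in\mathcal N$ and a set $Z^{(k)}\subset T$ of at most $n_k/\log^2n_k$ points on which $\mathcal A_{F_k}$ has at least $n_k^{\rho''}$ small traces. Deleting the points of $F_k$ does not change these traces, so we may take $Z^{(k)}$ disjoint from $F_k$.

Assign masses to $Z^{(k)}$ by Lemma 4. We take $n_k>n_{k-1}$ so large that the failure probability is at most $2^{-k}$ and the total mass is at most $2^{-k-1}/n_{k-1}$. Put $F_{k+1}=F_k\cup Z^{(k)}$ and continue. The assigned masses sum to at most $1/2$, and we spread the remainder evenly over $U$.

With probability at least $1-2^{-k}$, none of the first $n_k$ observations lies in any $Z^{(i)}$ with $i>k$. In that case $W_{n_k}(A)=W_{n_k}(A\cap Z^{(k)})$ for every $A\in\mathcal A_{F_k}$. The asserted inequality therefore fails with probability at most $2^{1-k}$, and the Borel–Cantelli lemma applies. □

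*Lower bound in Theorem 1c):* Let $0<\rho'<\rho''<\rho$. Choose $T$ for which the infimum in the definition of $\rho$ exceeds $\rho''$. Every large integer $m$ equals $\lfloor n/\log^2n\rfloor$ for some $n$, and then $\log n\sim\log m$. So Lemma 5 applies, with $\mathcal N$ the set of all integers $n\ge3$ and $U$ any one point of $T$. This completes the proof of Theorem 1. □

We now return to a nested sequence. Let $\mathcal A^{(j)}$ be the family of disagreement sets of $\mathcal C^{(j)}$ with $g^*$. The following lemma needs no assumption on the noise.

**Lemma 6:** For a distribution of order $K$, the Bayes decision $g^*$ can be chosen so that, almost surely, for every $n$ some member of $\mathcal C^{(K)}$ agrees with $g^*$ on $X_1,\ldots,X_n$. With this choice, a penalty whose increments tend to zero identifies the order provided that, almost surely, for all large $n$,

$$G_n(\mathcal A^{(j)})\le n\big(r(j,n)-r(K,n)\big)\quad\text{for all }j>K.\tag{8}$$

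*Proof:* By total boundedness, a sequence in $\mathcal C^{(K)}$ whose error probabilities tend to $L^*$ has a subsequence that converges $\mu$-almost everywhere. Its limit is a Bayes decision with the stated property.

Consequently $\hat L_{n,K}\le\hat L_n(g^*)$, and so $n(\hat L_{n,K}-\hat L_{n,j})\le G_n(\mathcal A^{(j)})$. Thus (8) excludes all $j>K$. For each $j<K$, the difference $\hat L_{n,j}-\hat L_{n,K}$ has a positive limit, while $r(K,n)-r(j,n)\to0$. □

*Proof of Theorem 2:* Let $j>K$. On the sample, $g^*$ coincides with a member of $\mathcal C^{(j)}$. Hence Lemma 2 applies to the families $\mathcal A^{(j)}$ with $s_j(n)=s(\mathcal C^{(j)},n)$. For all large $n$ it gives $G_n(\mathcal A^{(j)})\le n\Delta(j,n)$ for all $j>K$. All increments are positive, so (8) follows. □

## IV. Linear Classifiers

Let the observation be a sequence of real features $x=(x_1,x_2,\ldots)$, and let $\mathcal C^{(j)}$ consist of the decisions

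$$\phi(x)=I_{\{a_0+a_1x_1+\cdots+a_jx_j>0\}}.$$

Then $V_j=j+1$, and the order is the number of leading features that are needed. Each step adds a single parameter, so one might expect all the critical increments to be of the same size. In fact they grow with $j$.

**Theorem 3:** Consider the linear classes $\mathcal C^{(1)}\subset\mathcal C^{(2)}\subset\cdots$.

a) Let $r(j,n)=c_j\log n/(\theta n)$, where $c_j-c_{j-1}>\lfloor j/2\rfloor$ for all $j\ge2$. Then the penalty identifies the order whenever the noise is at most $\eta$.

b) Let $r$ be any penalty such that, for some $j\ge2$,

$$\liminf_{n\to\infty}\frac{\theta n\Delta(j,n)}{\log n}<\Big\lfloor\frac j2\Big\rfloor.$$

Then there is a distribution of order $K=j-1$, with $g^*\in\mathcal C^{(K)}$ and noise exactly $\eta$, for which

$$\liminf_{n\to\infty}\mathbf P\{\hat K_n=K\}=0.$$

*Remark:* Since $\sum_{i=2}^j\lfloor i/2\rfloor=\lfloor j^2/4\rfloor$, the critical penalty is (1). It is the same for convergence in probability as for almost sure convergence. The penalty $cV_j\log n/n$ falls under b) as soon as $\lfloor j/2\rfloor>c\theta$. We do not decide the case of equality in a).

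*Proof:* a) Clarkson and Shor [6] proved that, for fixed $j$ and $k$, open halfspaces cut off at most $O(n^{\lfloor j/2\rfloor})$ subsets of size at most $k$ from any $n$ points of $\mathbb R^j$. (General position is not needed, since a small perturbation preserves all these subsets.)

On a finite set, every member of $\mathcal C^{(j)}$ can be represented by an affine function that does not vanish there. Let the coefficient vectors $a^*$ and $a$ represent $g$ and $\phi$ in this way, and write $\bar x=(1,x_1,\ldots,x_j)$. Then $\phi(x)\ne g(x)$ exactly when

$$\big\langle a,\ \bar x/\langle a^*,\bar x\rangle\big\rangle<0.$$

The points $\bar x/\langle a^*,\bar x\rangle$ lie in an affine space of dimension $j$. Therefore

$$s(\mathcal C^{(j)},n)=O(n^{\lfloor j/2\rfloor})\quad\text{for each }j.\tag{9}$$

We verify (8). Apply Lemma 2 with $\epsilon=1$ and the crude bound $s_j(n)=(n+1)^{j+1}$. For a constant $C=C(\eta)$ and all large $n$, this gives $\theta G_n(\mathcal A^{(j)})\le Cj\log n$ for all $j>K$. The difference $c_j-c_K$ grows at least quadratically in $j$. Hence the inequality in (8) holds for all $j$ beyond some fixed $J$. For each of the finitely many $j$ with $K<j\le J$, Lemma 2 and (9) give

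$$\limsup_{n\to\infty}\frac{\theta G_n(\mathcal A^{(j)})}{\log n}\le\Big\lfloor\frac j2\Big\rfloor<c_j-c_K.$$

Lemma 6 now proves a).

b) We construct a finite set that immobilizes $\mathcal C^{(j-1)}$ and leaves $\mathcal C^{(j)}$ free to overfit. The construction adapts the moment curve used for neighborly polytopes. All features after the $j$th are zero. Put $h=\lfloor j/2\rfloor$ and

$$g(x)=I_{\{x_{j-1}>3/2\}}.$$

Let $U$ consist of the vertices of the cube $\{-1,1\}^{j-1}\times\{0\}$, where $g=0$, together with the point $2e_{j-1}$, where $g=1$. Here $e_i$ is the $i$th unit vector. Let $\tau=1/(5j)$ and $t_i=\tau2^{-i}$ for $i\ge1$, and define

$$z_i=\big(t_i,\ t_i^2,\ \ldots,\ t_i^{j-1},\ \tfrac32-t_i^{j-1}-t_i^{2h}\big).$$

Note that $g(z_i)=0$. The set $T=U\cup\{z_1,z_2,\ldots\}$ has three properties.

*(i) A member of $\mathcal C^{(j-1)}$ that agrees with $g$ on $U$ agrees with it on $T$.* Indeed, the first $j-1$ coordinates of each $z_i$ lie in $[-1,1]^{j-1}$. An affine function that is nonpositive at the vertices of this cube is nonpositive throughout it.

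*(ii) If $j\ge3$, no member of $\mathcal C^{(j-2)}$ agrees with $g$ on $U$.* Such a decision takes the same value at $2e_{j-1}$ as at the center of the cube. If it vanishes at all the vertices, that value is $0$.

*(iii) For every set $H$ of $h$ indices, some member of $\mathcal C^{(j)}$ differs from $g$ on $T$ exactly at the points $z_i$, $i\in H$.* To see this, let

$$q(t)=\prod_{i\in H}\big(t-\tfrac34t_i\big)\big(t-\tfrac54t_i\big)=t^{2h}+\sum_{k=0}^{2h-1}b_kt^k.$$

Then $q(t_i)<0$ for $i\in H$, and $q(t_i)>0$ otherwise. All roots lie in $[0,\tau]$, so

$$\sum_k|b_k|\le(1+\tau)^{2h}-1\le e^{1/5}-1<\tfrac14.$$

Since $2h-1\le j-1$, the affine function

$$f(x)=\big(x_{j-1}+x_j-\tfrac32\big)-b_0-\sum_{k=1}^{2h-1}b_kx_k$$

satisfies $f(z_i)=-q(t_i)$. On $U$, the term in parentheses has the sign prescribed by $g$ and absolute value at least $1/2$. The other terms total at most $2\sum_k|b_k|<1/2$ in absolute value. Hence $I_{\{f>0\}}$ is the required decision.

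Choose $0<\rho'<\rho''<h$ so that the set

$$\mathcal N=\{n:\theta n\Delta(j,n)<\rho'\log n\}$$

is infinite. By (iii), $s(\mathcal A^{(j)}_F,T,m)\ge\binom mh$ for every finite $F\subset T$ and every $m$. So Lemma 5 applies, and we take the distribution that it provides.

This distribution has order $j-1$, by (ii) and because every point of $U$ has positive mass. By (i), every member of $\mathcal A^{(j-1)}$ either misses $T$ or contains a point of $U$. Thus (4) gives $G_n(\mathcal A^{(j-1)})=0$ for all large $n$. Almost surely, for $n=n_k$ and all large $k$,

$$n(\hat L_{n,j-1}-\hat L_{n,j})=G_n(\mathcal A^{(j)})\ge\frac{\rho'\log n}{\theta}>n\Delta(j,n),$$

and then $\hat K_n\ne j-1$. Hence $\mathbf P\{\hat K_{n_k}=K\}\to0$. □

The quadratic growth has a consequence for prediction. Under bounded noise, a sufficiently large multiple of $V_j\log n/n$ guarantees an excess error of order $j\log n/n$ whenever $g^*\in\mathcal C^{(j)}$ [17], [18]. A penalty that identifies the order must lose a further factor of order $j$.

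**Corollary 2:** For the linear classes, let $r(j,n)$ be nondecreasing in $j$, and suppose that $\mathbf P\{\hat K_n=K\}\to1$ whenever the noise is at most $\eta$. Then for every $j\ge2$,

$$\liminf_{n\to\infty}\ \frac{\theta n}{\log n}\,\sup\mathbf EL(\phi_n^*)\ge\Big\lfloor\frac{j^2}4\Big\rfloor,$$

where the supremum is over the distributions with $L^*=0$ and $g^*\in\mathcal C^{(j)}$.

*Proof:* Let $b_n$ be the right side of (1). By Theorem 3b), $r(j,n)-r(1,n)\ge(1-o(1))b_n$. Fix $0<u<1$. Let $(X,Y)$ equal $(e_j,1)$ with probability $ub_n$, and $(0,0)$ otherwise.

Since $nb_n\to\infty$, the empirical error of the zero decision is below $r(j,n)-r(1,n)$ with probability tending to one. In that event $\hat K_n<j$. No member of $\mathcal C^{(j-1)}$ distinguishes the two points, so then $L(\phi_n^*)\ge ub_n$ for large $n$. Let $u\to1$. □

Yang [23] showed that identification and minimax rate optimality are incompatible in regression. Corollary 2 shows that for penalized classification the conflict persists even after a factor $\log n$ has been conceded.

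## V. Arbitrary Noise

We finally drop the bound on the noise. The signs $\xi_i$ may now have zero drift on a set of large probability, and the count of small traces no longer governs the overfitting. The increments still accumulate.

**Theorem 4:** There is a universal constant $c$ for which the following hold.

a) Let $\mathcal C^{(1)}\subset\mathcal C^{(2)}\subset\cdots$ have finite VC dimensions. Suppose that the increments tend to zero, and that for some $\epsilon>0$ and all $j\ge2$ and $n\ge3$,

$$\Delta(j,n)\ge(1+\epsilon)\sqrt{\frac{2\log\log n}{n}}+c\sqrt{\frac{V_j+\log j}{n}}.$$

Then the penalty identifies the order of every distribution of finite order.

b) For the linear classes, let $r(j,n)=c_j\sqrt{2\log\log n/n}$. If $c_j-c_{j-1}>1$ for all $j\ge2$, the penalty identifies the order of every distribution of finite order. If $c_j-c_{j-1}<1$ for some $j\ge2$, it fails for a distribution of order $j-1$.

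*Remark:* For a single VC class the law of the iterated logarithm is well known (see Alexander [1]). Part a) is a version that is uniform over the classes. By b), the natural analog $C\sqrt{V_j\log\log n/n}$ of the Hannan–Quinn penalty fails for every constant $C$.

*Proof:* Choose $g^*$ as in Lemma 6. Given the observations, the $\xi_i$ are independent and have nonpositive means. By (2), the conditional mean of $G_N(\mathcal A^{(j)})$ is at most $c_0\sqrt{NV_j}$. Changing one sign changes this variable by at most $2$, so the bounded differences inequality [4] gives

$$\mathbf Ee^{\lambda G_N(\mathcal A^{(j)})}\le\exp\big(\lambda c_0\sqrt{NV_j}+\lambda^2N/2\big),\qquad\lambda>0.$$

We may assume that $\epsilon\le1$. Put $a=1+\epsilon$, $N=\lceil a^\ell\rceil\ge3$, and $y=a\log\log N+2\log j$. Apply (3) with $t=c_0\sqrt{NV_j}+\sqrt{2Ny}$ and $\lambda=\sqrt{2y/N}$. The resulting probability is at most $e^{-y}$, which is summable over $(j,\ell)$. For $a^\ell\le n<a^{\ell+1}$ we have $N\le n\le aN$. Hence, almost surely, for all large $n$ and all $j$,

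$$\frac{G_n(\mathcal A^{(j)})}{n}\le(1+\epsilon)\sqrt{\frac{2\log\log n}{n}}+c\sqrt{\frac{V_j+\log j}{n}},\tag{10}$$

with $c$ universal. Part a) follows from Lemma 6.

Suppose in b) that all the differences exceed $1$. Then $c_j-c_K\ge j-K$, while $\sqrt{V_j+\log j}=O(\sqrt j)$. So (10) with $\epsilon=1$ gives the inequality in (8) for all $j$ beyond some fixed $J$. For each $j$ with $K<j\le J$, it follows from (10) with $1+\epsilon<c_j-c_K$. Lemma 6 again applies.

Suppose instead that $c_j-c_{j-1}<1$, and choose $p\in(0,1)$ with $\sqrt p>c_j-c_{j-1}$. Take $U$, $z_1$, and $g$ from the proof of Theorem 3. Give $z_1$ mass $p$, and let its label be a fair coin. Spread the remaining mass over $U$, labeled by $g$ without noise.

Then $g$ is a Bayes decision, and the order is $j-1$ by (ii). By (i) and the law of large numbers, $\hat L_{n,j-1}=\hat L_n(g)$ for all large $n$. By (iii), for all such $n$,

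$$n(\hat L_{n,j-1}-\hat L_{n,j})\ge W_n(\{z_1\}).$$

The right side is a random walk whose steps are bounded, centered, and of variance $p$. By the law of the iterated logarithm, it almost surely exceeds $(c_j-c_{j-1})\sqrt{2n\log\log n}$ infinitely often. Thus $\hat K_n\ne j-1$ infinitely often. □

## References

[1] K. S. Alexander, "Probability inequalities for empirical processes and a law of the iterated logarithm," *Ann. Probab.*, vol. 12, pp. 1041–1067, 1984.

[2] S. Arlot, "Minimal penalties and the slope heuristics: A survey," *J. Soc. Française Statist.*, vol. 160, no. 3, pp. 1–106, 2019.

[3] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, pp. 33–73, 2007.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[5] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proc. 23rd ACM–SIAM Symp. on Discrete Algorithms*, 2012, pp. 1576–1585.

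[6] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[7] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, pp. 1601–1619, 2000.

[8] A. Dembo and S. Karlin, "Strong limit theorems of empirical functionals for large exceedances of partial sums of i.i.d. variables," *Ann. Probab.*, vol. 19, pp. 1737–1755, 1991.

[9] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, pp. 401–407, 1985.

[10] R. M. Dudley, *Uniform Central Limit Theorems*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2014.

[11] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, pp. 85–90, 1960.

[12] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inform. Theory*, vol. 59, pp. 1115–1128, 2013.

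[13] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. Roy. Statist. Soc. B*, vol. 41, pp. 190–195, 1979.

[14] S. Hanneke and M. Xu, "Universal rates of empirical risk minimization," arXiv:2412.02810, 2024.

[15] G. Lugosi and M. Wegkamp, "Complexity regularization via localized random penalties," *Ann. Statist.*, vol. 32, pp. 1679–1697, 2004.

[16] G. Lugosi and K. Zeger, "Concept learning using complexity regularization," *IEEE Trans. Inform. Theory*, vol. 42, pp. 48–54, 1996.

[17] P. Massart, *Concentration Inequalities and Model Selection* (Lecture Notes in Mathematics, vol. 1896). Berlin: Springer, 2007.

[18] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, vol. 34, pp. 2326–2366, 2006.

[19] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Paris: Hermann, 1985.

[20] D. Pollard, *Convergence of Stochastic Processes*. New York: Springer, 1984.

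[21] G. Schwarz, "Estimating the dimension of a model," *Ann. Statist.*, vol. 6, pp. 461–464, 1978.

[22] V. N. Vapnik and A. Ya. Chervonenkis, *Theory of Pattern Recognition*. Moscow: Nauka, 1974 (in Russian).

[23] Y. Yang, "Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation," *Biometrika*, vol. 92, pp. 937–950, 2005.

[24] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," *Theoret. Comput. Sci.*, vol. 742, pp. 27–49, 2018.
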